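# Learning to Fail Rarely: PAC Control Under Temporal Logic Constraints With Relative Error and Few Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of policies for linear temporal logic specifications in a Markov decision process (MDP) with a known graph and unknown transition probabilities. Fu and Topcu obtained a policy with additive error $\varepsilon$ in a number of steps polynomial in the size of the MDP, the size of the specification automaton and a mixing time. We obtain relative error: with probability $1-\delta$, the learned policy violates the specification with at most $1+\varepsilon$ times the least possible probability. On a graph with $D$ edges, all but $\tilde O(D/\varepsilon^2+D^9/\varepsilon)$ of the runs made during learning are successful. This bound does not depend, even logarithmically, on the mixing time, the automaton, the smallest transition probability or the optimal probability of violation, and no mixing time has to be supplied. When a horizon is supplied, the number of steps is bounded as well. The leading terms of both bounds are optimal up to logarithmic factors.

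## I. Introduction

A robot that learns its dynamics while carrying out a mission pays very different prices for different experiments. A completed mission is useful work, whereas a crash or an abandoned mission calls for repair or rescue. Moreover, a good controller often violates its specification very rarely. If the best one does so with probability $10^{-9}$, an additive error of $10^{-2}$ says little. We ask how many failures a learner must suffer before it fails almost as rarely as the best controller.

Fu and Topcu [1] brought the probably approximately correct (PAC-MDP) method of [2], [3] to linear temporal logic (LTL). Their main theorem takes the $\epsilon$-state value mixing time $T$ of an optimal policy as input. It gives additive error $3\epsilon$ after a number of steps polynomial in $T$, $1/\epsilon$, $1/\delta$ and the sizes of the MDP and the automaton. As noted in [7], it requires the graph of the MDP to be known, and we keep this assumption.

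This paper strengthens their theorem in three ways. The error is relative to the optimal violation probability $p^*$. The number of failed runs is bounded in terms of $\varepsilon$, $\delta$ and the number of edges alone. The input $T$ can be dropped without changing that bound. In addition, all our runs start at the initial state, whereas [1] restarts at random states.

Earlier results fall into three groups. The first bounds the number of steps needed for additive error, often without knowledge of the graph. These bounds involve the smallest transition probability [4]–[6], a recurrence time [7], an expected conditional distance [8] or a transient time [9]. Some such parameter is unavoidable when steps are counted [10], [11].

The second group counts episodes and removes the horizon from the bound [12]–[14]. For $n$ states and $k$ actions, Zhou et al. [14] reach additive error $\alpha$ in $\tilde O(nk/\alpha^2+n^8k^3/\alpha)$ episodes. In our problem $n$ would include the size of the automaton, and $\alpha$ would have to be $\varepsilon p^*$.

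The third group, which is the closest, proves small-loss and variance-dependent regret bounds [15], [16]. Those of [16] apply to general model classes and depend logarithmically on the horizon and on the number of episodes. Relative error requires on the order of $1/p^*$ episodes, so bounds of this type leave factors of $\log(T/p^*)$ in the number of failures. Such factors are not bounded by any function of the size of the MDP. Even for a fixed MDP they can be proportional to the size of the automaton.

For estimating a single probability, sampling until $O(\varepsilon^{-2}\log(1/\delta))$ failures have occurred gives relative error $\varepsilon$, however small the probability is [17]. We prove a counterpart of this fact for control, and we know of no earlier one, even for reachability. We borrow the notion of known states from [2], [3], and the collection of initial samples by stationary policies from [12]–[14]. The new ingredients are a simulation lemma for relative error that ignores the size of the automaton (Lemma 3), and a proof that exploration reaches the scale of the rarest relevant event within a number of rounds independent of that scale (Lemma 5).

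## II. Preliminaries

Let $M=\langle Q,\Sigma,q_0,P,\mathcal{AP},L\rangle$ be a finite labeled MDP in which every state has an enabled action. A *row* is a pair $i=(q,\sigma)$ with $\sigma$ enabled at $q$. Its *edges* are the triples $e=(q,\sigma,q')$ with $P_e:=P(q,\sigma,q')>0$, and $d_i$ is their number. Put $D=\sum_i d_i\le |Q|^2|\Sigma|$. There are at most $D$ rows and at most $D$ states. Policies may be randomized and history dependent.

### A. Specifications and synthesis in a known MDP

An LTL formula $\varphi$ is given as a deterministic Rabin automaton with state set $S$. Its product with $M$ has state set $V=Q\times S$ and initial state $v_0$. Let $\mathcal C\subseteq V$ be the union of the accepting end components.

We use the following standard facts [18, Ch. 10]. The set $\mathcal C$, and a policy that satisfies $\varphi$ almost surely from $\mathcal C$, can be computed in polynomial time from the graph and the automaton. The largest probability of satisfying $\varphi$ equals the largest probability of reaching $\mathcal C$, and a memoryless deterministic policy on $V$ attains the latter.

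For $T\in\{1,2,\dots,\infty\}$, let $U^f(v,T)$ be the probability that policy $f$ reaches $\mathcal C$ from $v$ within $T$ steps. The *risk* of $f$ and the optimal risk are
$$p_T(f)=1-U^f(v_0,T),\qquad p_T^*=\min_f p_T(f).$$
A returned policy switches to the almost surely satisfying policy on reaching $\mathcal C$. It therefore violates $\varphi$ with probability at most $p_\infty(f)$, and $p^*_\infty$ is the least possible probability of violation. If $p_T^*=0$, an optimal policy can be computed from the graph without any learning.

### B. Problem statement

The learner knows the graph, the labeling and the automaton. It makes *runs*, each of which starts at $q_0$ and ends when the learner chooses. A run is *successful* if it is ended at its first visit to $\mathcal C$. Every other run is *failed*, including any run that is abandoned or is prolonged to gather data.

**Problem 1.** Given $\varepsilon,\delta\in(0,1)$, a horizon $T$ and $\eta\in[0,1]$ with $p_T^*+\eta>0$, find with probability at least $1-\delta$ a policy $f$ such that
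$$p_T(f)\le p_T^*+\varepsilon\,(p_T^*+\eta),\tag{1}$$
with a number of failed runs bounded in terms of $D$, $\varepsilon$ and $\delta$.

The choice $\eta=0$ asks for relative error, and $\eta=1$ gives the additive problem of [1].

## III. Main result

### A. Overview

In this section $T$ is finite. The algorithm has two phases. Exploration samples each row about as often as any policy could use it between two failures. Exploitation then plays optimistically. Because of the initial samples, the counts grow in the second phase by a factor that does not depend on $T$ or $p_T^*$. This is what keeps both quantities out of the bound.

*Example.* A robot chooses one of $k$ corridors, and corridor $j$ leads to a crash with probability $p_j$. Using each corridor until it has caused $\tilde O(\varepsilon^{-2})$ crashes identifies a nearly safest one. In a general MDP there are exponentially many policies, so they cannot be tested one at a time.

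We fix the parameters
$$\Lambda=\Big\lceil c_0\ln\frac{2D}{\varepsilon\delta}\Big\rceil,\quad a=\frac1{160D\Lambda},\quad m=\Big\lceil\frac{320\Lambda}{a^2}\Big\rceil,\quad J=\Big\lceil\frac{660mD}{\varepsilon}\Big\rceil,\quad F_1=\Big\lceil\frac{10^6D\Lambda^2}{\varepsilon^2}\Big\rceil.$$
The absolute constant $c_0$ is so large that each of the finitely many polynomials in $D,\Lambda,1/\varepsilon,1/\delta$ met below is at most $\mathrm e^{\Lambda/8}$.

Call an event *likely* if it fails with probability $O(\mathrm e^{-\Lambda})$. The number of likely events used below is polynomial in $D$ and $\Lambda$, so all of them hold with probability at least $1-\delta$. The lemmas about the algorithm are asserted on this event.

We need three tail bounds.

- **(T1)** If $X$ is binomial with parameters $n,\theta$, then $\Pr(|\sqrt{X/n}-\sqrt\theta|>\sqrt{x/n})\le2\mathrm e^{-x}$. This is Chernoff's bound combined with $\mathrm{kl}(u,\theta)\ge(\sqrt u-\sqrt\theta)^2$.
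- **(T2)** If $X$ is a sum of $n$ i.i.d. geometric variables on $\{1,2,\dots\}$ and $0<u\le1$, then $\Pr(|\ln(X/\mathbb EX)|>u)\le2\mathrm e^{-nu^2/3}$ [19].
- **(T3)** If $W_1,\dots,W_n$ are i.i.d. and nonnegative with mean $z>0$, then $\Pr(\sum_jW_j\le nz/2)\le\exp(-nz^2/(8\,\mathbb EW_1^2))$ [20].

The successive outcomes of a row after any stopping time can be regarded as an initial part of an i.i.d. sequence. We apply (T1) only to sample sizes that are determined when the sample begins.

### B. Estimation of transition probabilities

An edge is *known* once it has been traversed $m$ times, and $K$ is the set of known edges. Exploration is divided into *epochs*. An epoch ends as soon as an unknown edge is traversed. Thus $K$ is constant in an epoch, and there are at most $mD+1$ epochs.

Fix an epoch. Let $u_i$ be the total probability of the unknown edges of row $i$. Let $P^\circ$ be $P$ restricted to $K$ and normalized in each row. A row without known edges stops the process.

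A transition of $M$ can be generated by tossing a coin that says "unknown" with probability $u_i$, and otherwise drawing from $P^\circ$. Ignoring these coins gives an *ideal epoch* driven by $P^\circ$, which agrees with the real epoch until the latter ends. It therefore suffices to prove that events within an epoch are likely in the ideal epoch. We stop the ideal epoch whenever the real one is certain to end.

For $e\in K$, let $t_e$ be the number of uses of its row, since learning began, up to and including the $m$th traversal of $e$. By (T2) it is likely that
$$|\ln(t_eP_e/m)|\le a/2.\tag{2}$$
Normalizing the numbers $m/t_e$ in each row gives a kernel $\tilde P$. Let $\mathcal P$ be the set of kernels $R$ supported on $K$ with $|\ln(R_e/\tilde P_e)|\le a$ for all $e\in K$. By (2), $P^\circ\in\mathcal P$.

**Definition 1 (Probes and known states).** A *probe* of row $i=(q,\sigma)$ starts at $q$ and stops with probability $1/(2T)$ after each step. It follows a memoryless policy on $M$ that maximizes the expected number of uses of $i$ under $\tilde P$. Let $h_i\ge1$ be this maximum, and put $H_i=4h_i$. A state is *known* once each of its rows has been probed $m$ times in the current epoch. The set of known states is $G$.

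Probing a row without known edges ends the epoch. Hence every row of a known state has a known edge.

**Definition 2 (Trials).** A *trial* of policy $f$ is lost at once, without a run, with probability $\eta/(1+\eta)$. Otherwise a run begins under $f$. The trial is lost, and is called *cut*, as soon as the run traverses an unknown edge or is at an unknown state. Unless it is cut, it is won when the run reaches $\mathcal C$, and lost if this has not happened after $T$ steps. The *loss* $\ell^R(f)$ is the probability of losing under kernel $R$.

Let $N_i$ be the number of uses of row $i$ in a trial. Let $n_i$ be the number of its uses so far in the epoch, including those in probes.

**Lemma 1.** *Let $i$ be a row of a known state. Then $n_i\ge mH_i/16$. Under any policy and any $R\in\mathcal P\cup\{P\}$, the expected number of remaining uses of $i$ in a trial, given its history, is at most $H_i$.*

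*Proof.* Under a memoryless policy that plays $\sigma$ at $q$, with the stopping rule of a probe, the number of uses of $i$ is geometric. Its mean is the reciprocal of the probability of stopping before the next use. This is an absorption probability in a chain with $|Q|$ transient states.

By the forest formula [21, Ch. 6, §3], such a probability is a ratio of two homogeneous polynomials of degree $|Q|$, with nonnegative coefficients, in the transition probabilities. (See [22] for this use of the formula.) So the means under $R\in\mathcal P$ and under $\tilde P$ differ by a factor of at most $\mathrm e^{2a|Q|}\le2$. In particular, a probe has mean at least $h_i/2$ under $P^\circ$. By (T2) it is likely that $m$ probes give at least $mh_i/4$ uses.

Memoryless policies are optimal for discounted rewards. Hence, with the stopping rule of a probe, no policy and no starting state give more than $2h_i$ expected uses under $R$. The stopping rule allows $T$ steps with probability at least $1/2$, which gives the bound $4h_i$ for a trial. Finally, the coupling above makes a trial under $P$ an initial part of a trial under $P^\circ$, up to its last outcome. ∎

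For a known edge $e$ of a row $i$ of a known state, put
$$\mu_e=\min\{\tilde P_e,\,1/H_i\},\qquad x_e=\mu_en_i .$$
All sums over $e$ below range over these edges.

An *estimate* is any $\hat P\in\mathcal P$ that satisfies the following interval constraints. For each such $e$ and each integer $j\ge0$ with $n:=\lceil2^j/\mu_e\rceil\le n_i$,
$$\Big|\sqrt{\hat P_e}-\sqrt{\mathrm{freq}_e(n)}\Big|\le\sqrt{(\Lambda+j)/n}.$$
Here $\mathrm{freq}_e(n)$ is the frequency of $e$ among the first $n$ outcomes of row $i$ in the epoch. By (T1), summed over $j$, it is likely for each $e$ that $P^\circ$ satisfies these constraints at all times.

The error of an estimate is measured by
$$\xi_e=\ln(\hat P_e/P^\circ_e),\qquad\lambda_e=|\xi_e|\sqrt{\tilde P_e/\mu_e}\ \ge|\xi_e|.$$

**Lemma 2.** *We have $\lambda_e\le1/(80D\Lambda)$. If $x_e\ge1$, then also $\lambda_e^2\le40(\Lambda+\log_2x_e)/x_e$.*

*Proof.* If $x_e\ge1$, use the constraint with $j=\lfloor\log_2x_e\rfloor$, for which $n\mu_e\ge x_e/2$. It gives
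$$\tfrac12\mathrm e^{-a/2}\sqrt{\tilde P_e}\,|\xi_e|\le\Big|\sqrt{\hat P_e}-\sqrt{P_e^\circ}\Big|\le2\sqrt{(\Lambda+j)/n},$$
and the second claim follows. If $\mu_e=\tilde P_e$, then $\lambda_e=|\xi_e|\le2a$. Otherwise $x_e\ge m/16$ by Lemma 1. The second bound decreases in $x_e$, so $\lambda_e^2\le1280\Lambda/m\le4a^2$. ∎

### C. Approximating the underlying MDP

Small relative errors on edges need not give a small relative error on the risk. If a specification is violated by $n$ consecutive traversals of one edge, the error on that edge is raised to the power $n$. The next lemma identifies the accuracy that is sufficient.

The *targets* are the rows of known states and one extra index $0$. Let $N_0$ be the indicator that the trial is cut at an unknown state without having traversed an unknown edge. Put $H_0=1$ and $n_0=mD$.

Suppose that every policy has positive loss under $\tilde P$. The same is then true under every kernel in $\mathcal P$, since these have the same support. For a target $i$, define
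$$Z_i=\max_f\frac{\mathbb E^{P^\circ}_fN_i}{\ell^{P^\circ}(f)}.$$
This is the largest expected number of uses of $i$ per lost trial. For an edge $e$ of row $i$, put
$$y_e=\ln\big(DJ(1+\mu_eZ_i)\big)\ge1,\qquad\text{and let}\qquad b=19\sum_e\lambda_ey_e .$$

**Lemma 3 (Relative simulation lemma).** *Let $f$ be a policy, and let $B$ be an event determined by a trial and by independent coins. Then*
$$\mathrm e^{-b}\Big(\Pr\nolimits^{P^\circ}_f(B)-\frac{\ell^{P^\circ}(f)}J\Big)\le\Pr\nolimits^{\hat P}_f(B)\le \mathrm e^{b}\Big(\Pr\nolimits^{P^\circ}_f(B)+\frac{\ell^{P^\circ}(f)}J\Big).$$

The proof is in the Appendix. The additive term scales with the loss of the policy, and each edge is charged only the logarithm of its own $\mu_eZ_i$.

Let $f_i$ maximize $\mathbb E^{\hat P}_fN_i/\ell^{\hat P}(f)$, and let $\hat Z_i$ be the maximum. This is a linear-fractional program in the occupation measure of the product unrolled for $T$ steps, so it reduces to a linear program. Let $z_i$ be the same ratio for $f_i$ under $P^\circ$.

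**Lemma 4.** *We have $Z_i\le8\mathrm e^{4b}(z_i+H_i/J)$. If $4b\le1$, then also $\hat Z_i\le4(z_i+H_i/J)$ and $Z_i\le4\hat Z_i+H_i$.*

*Proof.* Mark each use of $i$ independently with probability $1/H_i$, and let $B$ be the event that the trial contains a mark. By Lemma 1, the expected number of marks after the first is at most one. This also holds for $i=0$. Hence, under both kernels,
$$\frac{\mathbb EN_i}{2H_i}\le\Pr(B)\le\frac{\mathbb EN_i}{H_i}.$$
Let $\omega^\circ(f)$ and $\hat\omega(f)$ be the ratio of $\Pr(B)$ to the loss under $P^\circ$ and $\hat P$ respectively, and put $\gamma=1/J$. Lemma 3, applied to $B$ and to the event of losing, gives
$$\omega^\circ(f)-\gamma\le \mathrm e^{2b}(1+\gamma)\,\hat\omega(f),\qquad\hat\omega(f)\le\frac{\mathrm e^{2b}}{1-\gamma}\big(\omega^\circ(f)+\gamma\big).$$
Apply the first inequality to a policy attaining $Z_i$ and the second to $f_i$. We get
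$$Z_i\le2\mathrm e^{2b}(1+\gamma)\hat Z_i+2\gamma H_i,\qquad\hat Z_i\le\frac{2\mathrm e^{2b}}{1-\gamma}(z_i+\gamma H_i).$$
All three claims follow, because $\gamma\le1/660$. ∎

### D. Exploration and exploitation

> **Algorithm 1**
>
> *Exploration.* Whenever an unknown edge is traversed in step 2 or 3, end the run, update $K$ and go to step 1.
>
> 1. Start an epoch. Compute $\tilde P$ and the probes. Set $G=\emptyset$ and reset the counts $n_i$ of the rows.
> 2. Start an *attempt*. If some policy has loss $0$ under $\tilde P$, repeat trials of it until an unknown edge is traversed.
> 3. Otherwise play $D+1$ *rounds*. In each round, choose an estimate $\hat P$ and, for each target $i$, play trials of $f_i$ until $J$ of them are lost. When a trial is cut at an unknown state, prolong its run by probing a row of that state that has had fewer than $m$ probes. If this makes the state known, go to step 2.
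>
> *Exploitation.* Freeze $K$ and $G$, and make no more probes.
>
> 4. Compute the policy $f$ and the bounds $\underline\ell,\overline\ell$ defined after Lemma 5. If $\overline\ell\le(1+\varepsilon/5)\underline\ell$, return $f$. Otherwise play one trial of $f$ and repeat this step.
>
> Halt with an arbitrary policy if a required estimate or sample does not exist, or if $F_1$ trials have been lost in step 4.

At the end of exploration, each row $i$ of a known state receives a *seed sample* of size
$$w_i=\lceil4\max\{H_i,\hat Z_i\}\rceil,$$
where $\hat Z_i$ is taken from the last round. If $\hat Z_i\le H_i$, the seed consists of the first $w_i$ outcomes of the row in the last epoch. Otherwise it consists of the first $w_i$ outcomes in the last round. For each of the two candidate samples, the size is determined when the sample begins.

**Lemma 5.** *At the end of exploration the seed samples exist. Moreover, for every policy $f$ and every row $i$ of a known state,*
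$$\mathbb E^P_fN_i\le2w_i\,\ell^P(f),\qquad\Pr\nolimits^P_f(\text{the trial is cut})\le\frac\varepsilon5\,\ell^P(f).\tag{3}$$

*Proof.* Consider an attempt that reaches step 3. The quantities $Z_i$, $\mu_e$ and $y_e$ are constant throughout it.

*The yield of one round.* Let $W$ be the sum of $N_i$ over trials of $f_i$ under $P^\circ$, up to and including the first lost one. By Wald's identity, $\mathbb EW=z_i$. At any use of $i$, the expected number of uses from that one onward is at most $H_i+z_i$. Hence $\mathbb EW^2\le2z_i(H_i+z_i)$.

The round collects a sum $Y_i$ of $J$ independent copies of $W$. If $Jz_i\ge32\Lambda H_i$, then (T3) and $J\ge32\Lambda$ make it likely that $Y_i\ge Jz_i/2$. So in every case
$$Jz_i\le\max\{2Y_i,\,32\Lambda H_i\}.$$
After the round we have $Y_i\le n_i$. For $i=0$ this holds because every occurrence triggers one of the at most $mD$ probes of the epoch. We also have $16\Lambda H_i\le n_i$, by Lemma 1 for rows and by definition for $i=0$. Therefore $Jz_i+H_i\le3n_i$, and Lemma 4 gives
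$$JZ_i\le24\,\mathrm e^{4b}\,n_i\quad\text{at the end of the round.}\tag{4}$$

*Each round settles an edge.* Call $e$ *settled* if $y_e\le\Lambda$ or $x_e\ge\mathrm e^{y_e/2}$. A settled edge stays settled during the attempt.

An edge that is settled at the start of a round satisfies $\lambda_ey_e\le1/(80D)$. If $y_e\le\Lambda$, this is the first bound of Lemma 2. Otherwise the second bound gives $\lambda_ey_e\le9y_e^{3/2}\mathrm e^{-y_e/4}\le1/(80D)$.

Suppose some edge is unsettled at the start of a round. Choose the unsettled edge $e$ with the largest $y_e$. Write $y=y_e>\Lambda$, and let $i$ be its row. Applying the first bound of Lemma 2 to the unsettled edges gives
$$4b=76\sum_{e'}\lambda_{e'}y_{e'}\le1+y/\Lambda .$$
Since $y>\ln(2DJ)$, we have $\mu_eZ_i\ge1$, and so $J\mu_eZ_i\ge\mathrm e^y/(2D)$. By (4), at the end of the round
$$x_e\ge\frac{\exp(y-1-y/\Lambda)}{48D}\ge\mathrm e^{y/2}.$$
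Thus $e$ has become settled. After $D$ rounds every edge is settled. In the last round, therefore, $4b\le1$, and (4) gives $JZ_i\le66n_i$ for every target.

*The seeds.* If $\hat Z_i\le H_i$, the seed exists by Lemma 1. Otherwise Lemma 4 gives $z_i\ge\hat Z_i/5$. Then $Jz_i\ge32\Lambda H_i$, so $Y_i\ge J\hat Z_i/10\ge w_i$ in the last round. Lemma 4 also gives $Z_i\le2w_i$.

*Passing to the true kernel.* Couple trials under $P$ and $P^\circ$. They agree until an unknown edge is traversed, at which point the first is lost. So for every target,
$$\mathbb E^P_fN_i\le\mathbb E^{P^\circ}_fN_i\le Z_i\,\ell^{P^\circ}(f)\le Z_i\,\ell^P(f).$$
This proves the first part of (3).

If $u_i>0$, it is likely that the first $\lceil\Lambda/u_i\rceil$ outcomes of row $i$ after the start of an epoch include an unknown edge. The last epoch saw none, so $u_i\le\Lambda/n_i$. Consequently
$$\Pr\nolimits^P_f(\text{cut})=\mathbb E^P_fN_0+\sum_{i\ne0}u_i\,\mathbb E^P_fN_i\le\frac{66(mD+D\Lambda)}J\,\ell^P(f)\le\frac\varepsilon5\,\ell^P(f).\qquad∎$$

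We now specify step 4, which uses interval models [23] and policy certificates [24]. Let $r_i$ count the uses of row $i$ during exploitation, and put $\nu_i=w_i+r_i$. The *current sample* of the row is its seed if $r_i<w_i$. Otherwise it consists of the first $2^jw_i$ outcomes obtained in exploitation, with $j$ as large as possible. Its size $n$ is at least $\nu_i/4$.

The *confidence set* of the row consists of the distributions $R$ on all its $d_i$ edges such that $|\sqrt{R_e}-\sqrt{\mathrm{freq}_e}|\le\sqrt{\Lambda/n}$ for each edge. Frequencies are taken in the current sample.

A *model* chooses a distribution from the relevant confidence set separately for each time, product state and action. Let $\underline\ell$ be the least loss over all policies and models, and let $f$ be a policy attaining it. Let $\overline\ell$ be the largest loss of $f$ over all models. Backward induction computes all three, with $f$ deterministic and depending only on the time and the product state. Outside $G$, we extend $f$ arbitrarily.

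Write $\mathsf H^2(p,p')=\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2$. The following subadditivity property is known, see [25]. A short proof is included in the Appendix.

**Lemma 6.** *Consider two laws on finite sequences of bounded length. Let $\Delta_t$ be $\mathsf H^2$ between their conditional laws of the $t$th entry. Then $\mathsf H^2$ between the two laws is at most $9\,\mathbb E\sum_t\Delta_t$, where the expectation is under the first law.*

**Lemma 7.** *Step 4 returns a policy $f$ with $\ell^P(f)\le(1+\varepsilon/5)\min_g\ell^P(g)$ before $F_1$ trials are lost.*

*Proof.* At most $F_1$ trials are lost in step 4, so (3) shows that the final value of $r_i$ has expectation at most $2w_iF_1$. By Markov's inequality it is likely that $\nu_i\le\mathrm e^{2\Lambda}w_i$ throughout. Then only $j\le3\Lambda$ occurs. By (T1), applied to these samples and to the candidate seeds of every epoch and round, all confidence sets contain the true rows.

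While they do, $\underline\ell\le\min_g\ell^P(g)\le\ell^P(f)\le\overline\ell$. So a policy that passes the stopping test has the stated property.

Suppose the test is not passed, and put $\Gamma=\sum_id_i\,\mathbb E^P_fN_i/\nu_i$. Every member of the confidence set of row $i$ is within $16d_i\Lambda/\nu_i$ of the true row in $\mathsf H^2$. By Lemma 6, both $\sqrt{\overline\ell}$ and $\sqrt{\underline\ell}$ are within $12\sqrt{\Lambda\Gamma}$ of $\sqrt{\ell^P(f)}$. Hence
$$24\sqrt{\Lambda\Gamma}\ \ge\ \sqrt{\overline\ell}\,\big(1-(1+\varepsilon/5)^{-1/2}\big)\ \ge\ \frac\varepsilon{12}\sqrt{\ell^P(f)}.$$
Equivalently, $\Gamma/(2D)\ge\beta\,\ell^P(f)$, where $\beta=\varepsilon^2/(2\cdot288^2D\Lambda)$.

Let $\Phi=\prod_i(w_i/\nu_i)^{d_i/D}$, and let $\Phi'\le\Phi$ be its value after the next trial. Lemma 1 gives $\mathbb EN_i^2\le2H_i\,\mathbb EN_i$. Since $\nu_i\ge4H_i$,
$$\mathbb E\frac{N_i}{\nu_i+N_i}\ge\frac{\mathbb EN_i}{\nu_i}-\frac{\mathbb EN_i^2}{\nu_i^2}\ge\frac{\mathbb EN_i}{2\nu_i}.$$
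The weighted inequality of arithmetic and geometric means now yields
$$\mathbb E\frac{\Phi'}\Phi\le1-\sum_i\frac{d_i}D\,\mathbb E\frac{N_i}{\nu_i+N_i}\le1-\beta\,\ell^P(f).$$
It follows that $\mathbb E[\Phi'(1+\beta\mathbf 1\{\text{lost}\})]\le\Phi$.

Let $\kappa$ count the lost trials of step 4. We have shown that $\Phi\,(1+\beta)^\kappa$, stopped if a confidence set excludes the true row, is a nonnegative supermartingale starting at $1$. By the maximal inequality it is likely to stay below $\mathrm e^\Lambda$. Since $\Phi\ge\mathrm e^{-2\Lambda}$, we get $\kappa\le6\Lambda/\beta<F_1$.

Each trial is lost with probability at least $(\eta+p_T^*)/(1+\eta)>0$. So step 4 ends almost surely, and it ends by the stopping test. ∎

## IV. PAC-MDP control with a bounded number of failures

An epoch has at most $D+1$ attempts, an attempt has at most $D+1$ rounds, and a round has at most $D+1$ targets. Step 2 loses at most one trial per epoch. So the number of lost trials never exceeds
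$$F=F_1+(mD+1)\big((D+1)^3J+1\big)=O\Big(\frac{D\Lambda^2}{\varepsilon^2}+\frac{D^9\Lambda^6}{\varepsilon}\Big),\qquad\Lambda=O\Big(\log\frac{2D}{\varepsilon\delta}\Big).$$

**Theorem 1.** *Let $T$ be finite, and let $\eta\in[0,1]$ with $p^*_T+\eta>0$. Algorithm 1 makes at most $F$ failed runs. With probability at least $1-\delta$, it returns a policy satisfying (1). Its expected number of steps is at most $6TF/(p^*_T+\eta)$. Its planning consists of linear programs and backward inductions of size polynomial in $|Q|$, $|S|$, $|\Sigma|$ and $T$.*

*Proof.* Distinct failed runs belong to distinct lost trials, which gives the first claim.

Put $\ell(g)=(\eta+p_T(g))/(1+\eta)$. By the definition of a trial and by (3), every policy $g$ satisfies
$$\ell(g)\le\ell^P(g)\le\ell(g)+\tfrac\varepsilon5\,\ell^P(g).$$
With Lemma 7, this gives
$$\ell(f)\le\frac{1+\varepsilon/5}{1-\varepsilon/5}\min_g\ell(g)\le(1+\varepsilon)\min_g\ell(g),$$
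which is (1).

Every trial is lost with conditional probability at least $(p_T^*+\eta)/2$. So the expected number of trials is at most $2F/(p^*_T+\eta)$. A trial has at most $T$ steps, and a probe has at most $2T$ steps in expectation. ∎

To recover the guarantee of [1], take $\eta=1$ and let $T$ be the $\varepsilon$-state value mixing time of an optimal policy. By definition this gives $p_T^*\le p^*_\infty+\varepsilon$. Then $U^f(v_0,T)$ is within $3\varepsilon$ of the optimal probability of satisfying $\varphi$, after at most $6TF$ steps in expectation. If runs may start anywhere, as in [1], the algorithm can be run from each $v\in V$ with confidence parameter $\delta/|V|$ to cover every initial state. Like the output of finite-horizon value iteration, the policy depends on the time.

We now remove the input $T$. Since $F$ does not depend on the horizon, the learner can afford a very crude bound on it, and such a bound can be derived from the known edges.

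**Theorem 2.** *There is an algorithm that receives only the labeled graph, the automaton, $\varepsilon$ and $\delta$, halts almost surely, and makes at most $F$ failed runs. With probability at least $1-\delta$, it returns a policy $f$ such that*
$$\Pr\nolimits_f(\varphi\text{ is violated})\le(1+\varepsilon)\min_g\Pr\nolimits_g(\varphi\text{ is violated}).$$

*Proof.* We may assume $p^*_\infty>0$. Call a nonempty set of rows a *$K$-component* if each of its rows has a known edge, all their known edges lead to states with a row in the set, and these edges strongly connect those states. A state is *open* if it lies in a $K$-component in which some row has an unknown edge.

Run Algorithm 1 with $\eta=0$ and the following three changes.

1. At the start of each epoch, put $\rho=\min_{e\in K}m/(2t_e)$, or $\rho=1/2$ if $K$ is empty. Use the horizon
$$T=|V|\,\big\lceil\rho^{-|V|}\ln(5\rho^{-|V|}/\varepsilon)\big\rceil.$$
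2. When an exploration trial is cut at an open state, do not probe. Play the rows of a component witnessing openness uniformly at random until an unknown edge is traversed. This happens almost surely and ends the epoch. In particular, no known state is open.
3. In step 2, test whether some policy under $\tilde P$ reaches $\mathcal C$ almost surely without being cut, with no time limit. If so, repeat it with no time limit until an unknown edge is traversed. This happens almost surely, because $p_\infty^*>0$. If not, every policy has positive loss at horizon $T$, as Section III requires.

The horizon is fixed within each epoch, and $p_T^*\ge p_\infty^*>0$. So almost sure termination, the bound $F$ and Lemmas 5 and 7 remain valid.

Consider the final $K$, $G$ and $T$. By (2), every known edge has probability at least $\rho$. Let $f^*$ be a memoryless deterministic policy attaining $p^*_\infty$. Call a product state *dead* if $\mathcal C$ is unreachable from it under $f^*$ in the true product. Call it *final* if it is dead, lies in $\mathcal C$, or lies outside $G\times S$.

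From every product state, some path of known edges consistent with $f^*$ leads to a final state. Otherwise the states reachable by such paths would contain a bottom strongly connected component of non-final states. Its rows form a $K$-component inside $G$. No state of $G$ is open, so these rows have no unknown edges. The component is then closed in the true chain and disjoint from $\mathcal C$. Its states are therefore dead, a contradiction.

A shortest such path has fewer than $|V|$ edges. Hence the probability under $P$ that $f^*$ visits no final state within $T$ steps is at most
$$(1-\rho^{|V|})^{T/|V|}\le\tfrac\varepsilon5\,\rho^{|V|}.$$

Under $\tilde P$, the policy $f^*$ reaches a final state almost surely. The test in change 3 was negative in the last attempt, so with positive probability the first final state is dead or outside $G\times S$. There is thus a simple path of known edges from $v_0$, through non-final states, to such a state. A trial that follows this path is lost. Therefore $\ell^P(f^*)\ge\rho^{|V|}$.

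A lost trial of $f^*$ is cut, or visits a dead state before $\mathcal C$, or visits no final state. Using (3) for the first case,
$$\ell^P(f^*)\le\tfrac\varepsilon5\,\ell^P(f^*)+p_\infty^*+\tfrac\varepsilon5\,\ell^P(f^*).$$
Lemma 7 now gives
$$p_\infty(f)\le\ell^P(f)\le\frac{1+\varepsilon/5}{1-2\varepsilon/5}\,p^*_\infty\le(1+\varepsilon)\,p^*_\infty.\qquad∎$$

Theorem 2 is consistent with the impossibility results of [10], [11], which concern steps. It bounds neither the number of successful runs nor the length of a run, and its horizon can be exponential in $|V|$.

## V. An example with matching lower bounds

We return to the corridors. Fix $k\ge2$ and $T\ge3$. At $q_0$, action $j\in\{1,\dots,k\}$ leads to a state $c_j$. There the action *finish* leads to an absorbing state labeled $\mathsf{goal}$. The action *wait* leads to an absorbing crash state with probability $\theta_j$, and otherwise stays at $c_j$. The graph has $D=4k+2$ edges.

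The specification is $\varphi=\bigcirc^{T-1}(\neg\mathsf{goal}\wedge\bigcirc\,\mathsf{goal})$, with the automaton that counts to $T$ and then enters an accepting or a rejecting sink. The robot must wait exactly $T-2$ times, and every crash violates $\varphi$. Corridor $j$ has risk $p_j=1-(1-\theta_j)^{T-2}$, and $p^*_T=p^*_\infty=\min_jp_j$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, $\delta\le1/4$ and $0<p\le1/8$. Suppose that on every MDP with this graph, a learner returns with probability at least $1-\delta$ a policy whose risk is at most $1+\varepsilon$ times the optimum. Then there is such an MDP with optimal risk $p$ on which*
$$\mathbb E[\text{crashes}]=\Omega\Big(\frac{D\log(1/\delta)}{\varepsilon^2}\Big),\qquad\mathbb E[\text{steps}]=\Omega\Big(\frac{TD\log(1/\delta)}{p\,\varepsilon^2}\Big).$$
*This holds even if runs may start at any state.*

*Proof.* Take $p_1=p$ and $p_j=(1+3\varepsilon)p$ for $j\ge2$. The $j$th alternative MDP replaces $p_j$ by $p/(1+3\varepsilon)$, with corresponding parameter $\theta_j'$. A correct policy starts with action $1$ with probability at least $2/3$ in the original MDP, and with probability at most $1/3$ in each alternative.

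Let $X_j$ count the uses of *wait* at $c_j$ in the original MDP. The change-of-measure inequality [26, Lemma 1] gives, for $j\ge2$,
$$\mathbb E[X_j]\;\mathrm{kl}(\theta_j,\theta_j')\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\,\delta}.$$
Put $n=T-2$. On $[0,1/2]$, the derivative of $x\mapsto1-(1-x)^{1/n}$ lies between $1/n$ and $2/n$. Hence $\theta_j\ge p/n$, $\ p/(4n)\le\theta_j'\le1/2$ and $\theta_j-\theta_j'\le12\varepsilon p/n$. It follows that
$$\mathrm{kl}(\theta_j,\theta'_j)\le\frac{(\theta_j-\theta'_j)^2}{\theta'_j(1-\theta'_j)}\le\frac{1152\,\varepsilon^2p}{n}.$$
The expected number of steps is at least $\sum_{j\ge2}\mathbb EX_j$, and the expected number of crashes is at least $\sum_{j\ge2}\theta_j\,\mathbb EX_j$. Both claims follow. ∎

Thus, for $\varepsilon\le D^{-8}$, the number of failed runs in Theorems 1 and 2 is optimal over graphs with $D$ edges, up to factors polylogarithmic in $D/(\varepsilon\delta)$. So is the number of steps in Theorem 1 with $\eta=0$.

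## VI. Conclusion and future work

On a known graph, the probability of violating an LTL specification can be minimized to within a factor $1+\varepsilon$ at the cost of $\tilde O(D/\varepsilon^2+D^9/\varepsilon)$ failed runs. Slow mixing, a large automaton and rare violations make learning take longer, but they do not increase this cost.

Two questions remain. First, the term $D^9/\varepsilon$ comes largely from restarting exploration after every traversal of an unknown edge. We have not optimized it, and we do not know whether $\tilde O(D/\varepsilon^2)$ failures suffice for all $\varepsilon$. Second, for dense graphs and small automata, the additive bound of [14] has a smaller leading term than ours. It is open whether the number of product state-action pairs can likewise replace $D$ in the bound for relative error.

## Appendix

*Proof of Lemma 3.* For an edge $e$ of row $i$, define a process $X_e$ during the trial. It starts at $0$, and at each use of row $i$ it changes by
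$$\xi_e\,\mathbf 1\{\text{the outcome is }e\}-(\hat P_e-P_e^\circ).$$
The numbers $\hat P_e-P^\circ_e$ sum to zero in each row. So $\sum_eX_e$ is the log-likelihood ratio of $\hat P$ to $P^\circ$ along the trial.

The number $\hat P_e-P_e^\circ$ lies between $0$ and $\xi_e$, so each increment has absolute value at most $\lambda_e$. Under $P^\circ$, the mean of an increment has absolute value
$$P^\circ_e(\mathrm e^{\xi_e}-1-\xi_e)\le\tilde P_e\xi_e^2=\mu_e\lambda_e^2,$$
and its variance is at most $P_e^\circ\xi_e^2\le2\mu_e\lambda_e^2$.

Assume $\lambda_e>0$, since otherwise $X_e=0$. Take any stopping time, and let $r$ be the conditional expected number of later uses of $i$. Apply Markov's inequality to the accumulated drift and Kolmogorov's inequality to the martingale part. The conditional probability that $X_e$ later moves by at least $8\lambda_e$ is at most
$$\frac{\mu_e\lambda_e^2\,r}{4\lambda_e}+\frac{2\mu_e\lambda_e^2\,r}{16\lambda_e^2}\le\frac{\mu_er}4 .$$

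We iterate this bound, as in the proof of the John–Nirenberg inequality. Initially $r=\mathbb E^{P^\circ}_fN_i$. At later times $\mu_er\le\mu_eH_i\le1$, by Lemma 1. So the probability of $j$ successive such moves is at most $4^{-j}\mu_e\,\mathbb E_f^{P^\circ}N_i$. Each move, stopped when it first reaches $8\lambda_e$, has size at most $9\lambda_e$. Taking $j=\lceil y_e\rceil\le2y_e$, we obtain
$$\Pr\nolimits^{P^\circ}_f\big(\sup|X_e|>18\lambda_ey_e\big)\le\mathrm e^{-y_e}\mu_eZ_i\,\ell^{P^\circ}(f)\le\frac{\ell^{P^\circ}(f)}{DJ}.$$

Let $\tau$ be the first time at which $|X_e|>18\lambda_ey_e$ for some $e$, with $\tau=\infty$ if there is none. Then $\Pr^{P^\circ}_f(\tau<\infty)\le\ell^{P^\circ}(f)/J$. Up to and including time $\tau$, we have $|X_e|\le19\lambda_ey_e$ for every $e$, so the likelihood ratio lies in $[\mathrm e^{-b},\mathrm e^b]$.

Thus each of the events $\{\tau<\infty\}$ and $B\cap\{\tau=\infty\}$ has probabilities under the two kernels that differ by a factor of at most $\mathrm e^b$. The event $B$ contains the second and is contained in their union. This gives both inequalities. ∎

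*Proof of Lemma 6.* Work under the first law. Let $Y_t$ be the square root of the ratio of the second conditional probability of the $t$th entry to the first. Given the past, $\mathbb EY_t=1-\Delta_t/2$ and $\mathbb E(Y_t-1)^2\le\Delta_t$.

For $g(y)=y/(1+y)$ and $y,Y\ge0$,
$$g(yY)-g(y)=\frac{y(Y-1)}{(1+y)^2}-\frac{y^2(Y-1)^2}{(1+y)^2(1+yY)} .$$
So the conditional expected increment of $g(Y_1\cdots Y_t)$ is at least $-\Delta_t/8-\Delta_t$. For the full product $\Pi$, this gives $\mathbb Eg(\Pi)\ge\frac12-\frac98\,\mathbb E\sum_t\Delta_t$.

By concavity, $\mathbb Eg(\Pi)\le\frac12+\frac14(\mathbb E\Pi-1)=\frac12-\frac18\mathsf H^2$, where $\mathsf H^2$ is taken between the two laws. Comparing the two bounds proves the lemma. ∎
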